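\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CT}{\mathit{CT}}
\newcommand{\sct}{\vec{\sigma}_{\CT}}
\newcommand{\smed}{\vec{\sigma}+\sigma_d}
\newcommand{\Race}{\textsc{race}}
\newcommand{\Steal}{\textsc{steal}}
\newcommand{\Test}{\textsc{test}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}

\title{Implementing Mediators When Timing Matters:\\ Tight Bounds for Oblivious Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous cheap talk is known to replace a mediator exactly, against coalitions of size $k$, when there are $n>4k$ players. That theorem lets the scheduler react to the players, and as a consequence it applies only when payoffs do not depend on the timing of messages. We study \emph{oblivious} schedulers, which fix all delays in advance, so that mediators such as first-come-first-served give equilibria. In this setting no number of players suffices for exact implementation in general. We determine the optimal worst-case error, in outcome and incentives together. For $n\ge 4k+3$, computationally unbounded players with private channels, utilities in $[0,1]$, and mediators that do not have to wait for the slowest $k$ players, it is
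\[
\Theta\left(\min\left\{1,\ \frac{k}{n}\cdot\frac{\log n}{\log (n/k)}\right\}\right).
\]
In particular, it is $\Theta(1/n)$ for Nash equilibrium, and it tends to zero if and only if $k=o(n\log\log n/\log n)$. The lower bound holds even if each link has a constant latency and players may choose their actions after an infinite conversation.
\end{abstract}

\section{Introduction}

Two traders want the last share on offer, and an exchange gives it to the one whose order arrives first. With the exchange as a mediator, there is nothing to strategize about. Each trader sends an order at once, and bystanders who care about the result cannot affect it. Could the traders and bystanders do without the exchange, just by talking among themselves?

Questions of this kind are the subject of the theory of \emph{cheap talk}. An equilibrium is \emph{$k$-resilient} if no coalition of at most $k$ of the $n$ players has a deviation that benefits all its members. For mediators with bounded communication, the main results are as follows.
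\begin{itemize}
\item[R1.] In a synchronous system, cheap talk can implement every $k$-resilient equilibrium with a mediator if $n>3k$, and this bound is tight \cite{ADGH06,ADH08}. The case $k=1$ goes back to Forges \cite{For90} and B\'ar\'any \cite{Bar92}.
\item[R2.] In an asynchronous system, the same is true if $n>4k$. This was shown by Abraham, Dolev, Geffner, and Halpern \cite{ADGH19} (ADGH below). Geffner and Halpern proved that the bound is tight \cite{GH23} and extended the result to sequential equilibrium \cite{GH24}.
\end{itemize}
It thus appears that asynchrony can be paid for with $k$ more players.

But R2 does not apply to the exchange. It assumes that the mediated strategies are an equilibrium for every scheduler, including schedulers that watch the pattern of traffic and react to it. ADGH observe that a player can send signals to such a scheduler. They deduce that in any equilibrium, expected payoffs are the same for all schedulers \cite[Corollary 6.3]{ADGH19}. In our example, the slower trader would simply signal the scheduler to hold up the other order. So R2 leaves out every mediator for which the order of arrival affects somebody's expected payoff.

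To bring these mediators in, we consider \emph{oblivious} schedulers. Delays are still arbitrary and unknown to the protocol, but they are fixed before play starts. The simplest case is a \emph{static} scheduler, which gives each link a constant latency. Sending one's order at once is an equilibrium for every oblivious scheduler, and we ask cheap talk to meet the same standard.

The answer is quite unlike R1 and R2. Normalize utilities to $[0,1]$, assume that $n\ge 4k+3$, and let
\[
\rho(n,k)=\min\left\{1,\ \frac{k}{n}\cdot\frac{\log n}{\log(n/k)}\right\}.
\]
Say that a protocol has \emph{error} $\epsilon$ if its outcomes are within $\epsilon$ of the mediator's and no coalition of at most $k$ players can make all its members gain more than $\epsilon$. Call a mediator \emph{$k$-tolerant} if any $n-k$ players suffice for it to finish in bounded time. We prove two results.
\begin{itemize}
\item[R3.] Some $k$-tolerant mediator is $k$-resilient for all oblivious schedulers, yet every cheap-talk protocol for it has error $\Omega(\rho(n,k))$, even for static schedulers.
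\item[R4.] Every $k$-tolerant mediator that is $k$-resilient for static schedulers has a cheap-talk protocol with error $O(\rho(n,k))$ for all oblivious schedulers.
\end{itemize}
So there is no threshold on $n$ above which all these mediators can be dispensed with. Moreover, if $k$ is any fixed fraction of $n$, however small, the worst-case error eventually exceeds an absolute constant that does not depend on the fraction. The game used for R3 is built for the purpose. We also prove an $\Omega(k/n)$ bound for the exchange itself, for protocols that must be able to reproduce all of its outcomes. We consider only rational deviations, and we do not optimize constants or communication.

The difficulty is that in cheap talk each player is also part of the network. With a mediator, a player can make only itself late. Without one, it can make a rival look late, by sitting on the rival's messages. Asynchronous secure computation \cite{BCG93,GH19} does not prevent this, since its specification lets the adversary choose whose inputs are left out.

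A natural remedy is to let one randomly chosen player decide who was late, as in a random dictatorship \cite{Gib77}. That player is in the coalition with probability $k/n$. But it may have heard from a player whom hardly anyone else has heard from, and such a player cannot yet have handed over its input without risking its secrecy. Our protocol therefore uses a random panel of about $\log n/\log(n/k)$ players, and counts a player as present once the whole panel has heard from it. The main work in R3 is to show that no protocol of any kind avoids this extra factor.

The closest earlier work outside the cheap-talk literature is on transaction ordering. Zhang et al.~\cite{ZSCZA20} show that Byzantine influence on an agreed order cannot be eliminated. Our $\Omega(k/n)$ bounds use a hybrid argument in the same spirit. Kelkar et al.~\cite{KZGJ20} and Constantinescu et al.~\cite{CGHWW23} obtain ordering guarantees in terms of the times at which honest nodes receive messages. Zhang et al.~\cite{Z25} limit bias by adding noise, under partial synchrony. Fox, Pai, and Resnick \cite{FPR23} analyze the incentive to censor bids in an auction. These papers concern particular fairness conditions or mechanisms. To our knowledge, no earlier work gives either a general implementation theorem for oblivious schedulers or the optimal error.

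\section{Definitions}\label{sec:definitions}

{\bf Games:}
As in ADGH, there are three games. The \emph{underlying game} $\Gamma$ is a finite Bayesian game with players $1,\ldots,n$. Player $i$ has a type $x_i$, types may be correlated, and utilities lie in $[0,1]$. In the \emph{mediator game} $\Gamma_d$, players exchange messages with a mediator before acting in $\Gamma$. Messages come from a finite alphabet, and at most one is sent on each link in each turn. We write $\smed$ for a profile of strategies for the players and the mediator. In the \emph{cheap-talk game} $\Gamma_{\CT}$ there is no mediator, and players send each other finite strings. All links are private and authenticated. Agents are computationally unbounded and have independent random tapes. An agent's \emph{view} consists of its type, its tape, and its history so far.

{\bf Schedulers:}
Time is $\tau=0,1,2,\ldots$. An \emph{oblivious schedule} specifies
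\begin{itemize}
\item for each agent, an infinite set of times, called its \emph{turns}; and
\item for each directed link, a nondecreasing function giving the time, later than $\tau$, at which a message sent at time $\tau$ arrives.
\end{itemize}
In each turn, an agent reads the messages that have arrived and then sends messages. A message to oneself is read immediately. Agents can count their own turns, starting from $0$, but have no other clock. A schedule is \emph{static} if every agent has a turn at every time and each directed link has a constant \emph{latency}. An oblivious (resp., static) \emph{scheduler} is a probability distribution on countably many oblivious (resp., static) schedules. The schedule is drawn before play, independently of types and tapes.

{\bf Infinite play:}
A player may keep sending messages after it has acted in $\Gamma$. ADGH consider two conventions for a player that never acts. In the \emph{default-move approach}, the game assigns it an action that depends only on its type. In the \emph{AH approach}, named after Aumann and Hart \cite{AH03}, its strategy includes a \emph{will}, which is a measurable function from its infinite view to actions. Our results hold under both conventions.

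{\bf Implementation:}
A strategy profile and a scheduler determine an \emph{outcome}, which maps each possible type profile to a distribution on action profiles. The distance between two outcomes is the largest total variation distance, over type profiles, between the corresponding distributions. Fix a class of schedulers, static or oblivious, for both games. A cheap-talk profile $\sct$ \emph{weakly $\epsilon$-implements} $\smed$ if each outcome of $\sct$ is within $\epsilon$ of some outcome of $\smed$. It \emph{$\epsilon$-implements} $\smed$ if, in addition, each outcome of $\smed$ is within $\epsilon$ of some outcome of $\sct$. These are the notions of ADGH, restricted to the class.

{\bf Termination:}
The following condition plays the role that bounded communication and canonical form play in ADGH.

\begin{definition}
The profile $\smed$ is \emph{$k$-tolerant} if there is a function $h$ with the following property. Suppose that, in a static schedule, some $n-k$ players have latency at most $T$ to and from the mediator and follow $\vec\sigma$ with arbitrary types. Then the mediator halts by time $h(T)$, whatever the other players do.
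\end{definition}

A $k$-tolerant mediator may be randomized and interactive, and may use both the order and the times at which messages arrive.

\section{Solution concepts}\label{sec:solution}

A deviating coalition $K$ acts as a single agent. It knows its members' types $\vec x_K$, everything that they have read, and the schedule that was drawn. It cannot change the schedule, and its members send messages only in their turns. The \emph{gain} of a member is its expected utility under the deviation minus its expected utility when nobody deviates. Both are computed with the same scheduler and conditional on $\vec x_K$.

\begin{definition}
A profile is \emph{$\epsilon$-$k$-resilient} (resp., \emph{strongly $\epsilon$-$k$-resilient}) for a class of schedulers if, for every scheduler in the class, every $K$ with $1\le |K|\le k$, every possible $\vec x_K$, and every deviation by $K$, some member (resp., every member) of $K$ gains at most $\epsilon$. We omit $\epsilon$ when it is $0$.
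\end{definition}

It suffices to prove lower bounds for the AH approach. Default moves are particular wills. Conversely, a deviator's will can be approximated arbitrarily well in probability by an action taken at a finite time. So a profile that is $\epsilon$-$k$-resilient with default moves remains so if deviators may write wills.

{\bf The exchange game:}
Here is a formal version of the opening example. Let $n>2k$. Players $1$ and $2$ are traders, and the others are bystanders. Every player has a favorite trader. A trader's favorite is itself, and the bystanders' favorites are their types, which are independent and uniform. Each player's action is to name a trader, and the trader named more often wins. A player gets $1$ if its favorite wins and $0$ otherwise. In the mediator game, each trader sends a message in its first turn, the mediator announces whose message it read first, and everyone names that trader. All ties go to player $1$.

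This profile is $k$-resilient for oblivious schedulers. The two traders cannot both gain, since their utilities sum to $1$. If a coalition contains at most one trader, then the mediator makes an announcement and the majority follows it. A trader in the coalition can only make its own message later, and a coalition of bystanders has no effect.

\section{Main theorems: formal statements}

We start with the exchange game.

\begin{proposition}\label{prop:exchange}
Let $n>2k$. If, for static schedulers, $\sct$ $\epsilon$-implements the mediator of the exchange game and is $\epsilon$-$k$-resilient, then $\epsilon\ge k/(14n)$.
\end{proposition}

The proof uses the requirement that each trader be able to win. The main lower bound does not need such a requirement, and it has the right dependence on $n$ and $k$.

\begin{theorem}\label{thm:lower}
For all $k\ge1$ and $n\ge 4k+3$, there are a game $\Gamma$ and a $k$-tolerant profile $\smed$, $k$-resilient for oblivious schedulers, with the following property. Under either approach to infinite play, and for either static or oblivious schedulers, if $\sct$ weakly $\epsilon$-implements $\smed$ and is $\epsilon$-$k$-resilient, then
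\[
\epsilon\ \ge\ \rho(n,k)/1100 .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $n>4k$, let $\smed$ be $k$-tolerant, and let $\epsilon=42\rho(n,k)$. Under either approach to infinite play, there is a profile $\sct$, independent of the utilities, such that
\begin{itemize}
\item[(a)] $\sct$ $\epsilon$-implements $\smed$ for static schedulers, and weakly $\epsilon$-implements it for oblivious schedulers; and
\item[(b)] for all utilities with values in $[0,1]$, if $\smed$ is (strongly) $k$-resilient for static schedulers, then $\sct$ is (strongly) $\epsilon$-$k$-resilient for oblivious schedulers.
\end{itemize}
\end{theorem}

Let $\epsilon^*(n,k)$ be the infimum of the $\epsilon$ such that, for oblivious schedulers, every $k$-tolerant $k$-resilient profile of an $n$-player game has an $\epsilon$-$k$-resilient weak $\epsilon$-implementation.

\begin{corollary}
For $n\ge 4k+3$, we have $\epsilon^*(n,k)=\Theta(\rho(n,k))$. In particular, $\epsilon^*(n,k)$ is always positive, and it tends to $0$ as $n\to\infty$ if and only if $k=o(n\log\log n/\log n)$. The same holds for static schedulers, with either notion of implementation.
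\end{corollary}

\begin{proof}
The bounds are those of the two theorems. Writing $y=n/k$, we have $\rho(n,k)\to0$ if and only if $y\log y/\log n\to\infty$. This is equivalent to $y\log\log n/\log n\to\infty$.
\end{proof}

\section{Emulation with a fixed scheduler}

The proofs in ADGH match each deviation in cheap talk with a deviation \emph{and a scheduler} in the mediator game. The scheduler may depend on the deviation. That is harmless when payoffs do not depend on the scheduler, but we need to choose the scheduler first.

\begin{definition}
The profile $\sct$ \emph{$(\delta,k)$-emulates $\smed$ with a fixed scheduler} if, for every oblivious scheduler $\sigma_e$ of $\Gamma_{\CT}$, there is a static scheduler $\sigma_e'$ of $\Gamma_d$ with the following property. For every $K$ with $0\le|K|\le k$ and every deviation by $K$ from $\sct$, there is a deviation by $K$ from $\smed$ such that the two outcomes, under $\sigma_e$ and $\sigma_e'$ respectively, are within $\delta$.
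\end{definition}

\begin{lemma}\label{lem:emulation}
Suppose that $\sct$ $(\delta,k)$-emulates $\smed$ with a fixed scheduler. Then it weakly $\delta$-implements $\smed$ for both classes of schedulers. If $\smed$ is (strongly) $k$-resilient for static schedulers, then $\sct$ is (strongly) $2\delta$-$k$-resilient for oblivious schedulers.
\end{lemma}

\begin{proof}
The first claim is the case $K=\emptyset$. For the second, each member's expected utility differs by at most $\delta$ between the two games, both with and without the deviation. The same scheduler $\sigma_e'$ is used in both comparisons, so its gains in the two games differ by at most $2\delta$.
\end{proof}

We use three known results. The first is asynchronous secure computation, due to Ben-Or, Canetti, and Goldreich \cite{BCG93}. We use it in its standard composable form; see \cite{AAPP24} for a modern treatment.

\begin{theorem}\label{thm:bcg}
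Let $n>4k$ and $\eta>0$, and let $f$ be a randomized function with one input and one output for each player, all from finite sets. There is a protocol that, against any $k$ deviators and within any surrounding protocol, emulates the following ideal process up to statistical distance $\eta$. The adversary chooses a \emph{core set} of at least $n-k$ players that have supplied inputs. The function $f$ is evaluated once, with $\bot$ in place of the other inputs. Each player eventually receives its output, and the adversary learns no values other than the deviators' outputs. If all honest players supply inputs, the process completes with probability $1$.
\end{theorem}

The slack $\eta$ lets us round the probabilities in $f$ to rational numbers.

The second result is Bracha's \emph{reliable broadcast} \cite{Bra87}, which requires $n>3k$. A message broadcast by an honest player is eventually received by all honest players. Whoever the sender is, if one honest player receives a message in a given broadcast, then all of them eventually receive that same message.

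The third is Hoeffding's inequality for sampling without replacement \cite{Hoe63}. If $X$ is the number of marked elements in a uniformly random $g$-element subset of a finite set, then $\Pr[X-\mathbb{E}X\ge a]$ and $\Pr[\mathbb{E}X-X\ge a]$ are each at most $e^{-2a^2/g}$.

\section{Proofs of the main theorems}

\subsection{Imitating a slower network}\label{sec:imitate}

Let $s$ be a static schedule, and let $s'$ be obtained from it by raising the latencies of some links that have an endpoint in $K$. Under $s$, the coalition $K$ can \emph{imitate} $s'$. Its members follow the protocol, but hold outgoing and incoming messages for the extra time. The result is distributed exactly as honest play under $s'$.

\begin{proof}[Proof of Proposition~\ref{prop:exchange}]
For each static schedule $s$ of $\Gamma_{\CT}$, choose a scheduler of $\Gamma_d$ whose outcome is within $\epsilon$ of that of $s$. Let $p_s$ be the probability that trader $1$ wins under this scheduler. It does not depend on the types.

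Suppose that $s'$ raises only latencies of links touching a set $K$ of at most $k$ bystanders. If they all favor trader $1$, each gains at least $p_{s'}-p_s-2\epsilon$ by imitating $s'$. If they all favor trader $2$, each gains at least $p_s-p_{s'}-2\epsilon$. Hence $|p_s-p_{s'}|\le3\epsilon$. The same bound holds if $s'$ raises only the latencies between the traders, since either trader can then imitate $s'$.

Any increase of latencies can be made in $\lceil (n-2)/k\rceil+1\le 2n/k$ such steps. Comparing two arbitrary static schedules with their linkwise maximum, we get $|p_s-p_{s'}|\le 12\epsilon n/k$ for all $s$ and $s'$. In the mediator game each trader wins for sure under some schedule. So there are $s$ and $s'$ with $p_s\ge1-2\epsilon$ and $p_{s'}\le2\epsilon$. Thus $1\le 4\epsilon+12\epsilon n/k\le14\epsilon n/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

{\bf The game:}
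The game has a parameter $m$, chosen later, with $1\le m\le k$ and $n\ge4k+m+2$. Players $1,\ldots,k+m$ are \emph{contestants}, and the rest are \emph{witnesses}. Witness $n$ is the \emph{judge}. The other witnesses, of whom there are at least $3k+1$, are \emph{informed}.

Let $B=1000k$. A \emph{ticket} consists of a set of $m$ contestants and a value in $\{1,\ldots,B\}$ for each of them. Nature chooses the following independently:
\begin{itemize}
\item a uniform \emph{secret} $b_j\in\{1,\ldots,B\}$ for each contestant $j$;
\item a uniform function $H$ from tickets to $\{0,1\}$;
\item a \emph{scenario}. With probability $1/2$ it is \Race. Otherwise it is uniform among $\Steal(j)$, for $j$ a contestant, and $\Test(\E)$, for $\E$ a family of $m$-element sets of contestants.
\end{itemize}
Contestant $j$ is told $b_j$, and the informed witnesses are told $H$. Everyone is told the scenario, with one exception: in $\Steal(j)$, contestant $j$ is told \Race. A ticket is \emph{genuine} if its values are the true secrets of its contestants.

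Every player's action includes a guess in $\{1,\ldots,B\}$. Player $1$ also names a set of $m$ contestants. The judge also makes a \emph{claim} $(z,\beta)$, where $z$ is a ticket, and may add a second claim about a different ticket. A claim is \emph{true} if $H(z)=\beta$. Utilities are $0$ except as follows.
\begin{itemize}
\item In \Race, every contestant gets $1$ if the judge's first claim is false. The judge gets $1/2$ if it makes only one claim, and $1$ if it makes two claims and both are true.
\item In $\Steal(j)$, each player other than $j$ gets $1$ if its guess is $b_j$.
\item In $\Test(\E)$, every witness gets $1$ if player $1$ names a set in $\E$.
\end{itemize}

{\bf The mediator:}
Each player reports its type in its first turn. The mediator waits for reports from $m$ contestants and $2k+1$ informed witnesses. It breaks ties by index and replaces malformed reports by a default. Let $C$ be the set of the first $m$ contestants to report, and let $z$ be the ticket formed from their reports. The mediator takes the scenario and $H$ from the majority of the first $2k+1$ informed witnesses, using a default if there is no majority. In \Race, it sends $(z,H(z))$ to the judge. In $\Test(\E)$, it sends $C$ to player $1$. In all cases it sends STOP to everyone and halts. The judge and player $1$ play what they were sent. All other components of actions take fixed values, and no second claim is made.

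\begin{lemma}
This profile is $k$-tolerant, and is $k$-resilient for oblivious schedulers.
\end{lemma}

\begin{proof}
Any $n-k$ players include $m$ contestants and $2k+1$ informed witnesses, which gives tolerance. Now fix a coalition $K$ and $\vec x_K$. Whatever $K$ does, the mediator halts and uses the correct scenario and $H$. If $K$ consists of contestants who were told \Race, they all get $0$, since in \Race\ the judge's claim is true. In every other case $\vec x_K$ determines the scenario, and we find a member that does not gain.

In \Race, $K$ contains a witness. An informed witness always gets $0$. If the judge is the only witness in $K$, then $K$ learns just one value of $H$, so the judge expects at most $1/2$. In $\Steal(j)$, either $j\in K$ and $j$ gets $0$, or the view of $K$ is independent of $b_j$. In $\Test(\E)$, either $K$ contains a contestant, who gets $0$, or $K$ has no effect on the set that player $1$ names.
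\end{proof}

Now let $\sct$ be as in the theorem. We may assume that $0<\epsilon\le 1/1000$. We use only static schedules of $\Gamma_{\CT}$.

For a graph $G$ on the players, let $s(G)$ be the static schedule in which the edges of $G$, the \emph{slow} links, have latency $L$ in both directions. All other links are \emph{fast} and have latency $2$. We choose $L$ below. Fix a scheduler of $\Gamma_d$ whose outcome is within $\epsilon$ of that of $s(G)$, and let $\nu_G$ be the distribution of $C$ under that scheduler. Since the scheduler is oblivious, $\nu_G$ does not depend on the types. This is what ties the scenarios together. We derive one constraint from each of them.

The scenario $\Test(\E)$ makes $\nu_G$ insensitive to any $k$ witnesses.

\begin{lemma}\label{lem:stable}
Let $K$ be a set of at most $k$ witnesses. If $G'$ is obtained from $G$ by adding edges that touch $K$, then $|\nu_G(\E)-\nu_{G'}(\E)|\le3\epsilon$ for all $\E$.
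\end{lemma}

\begin{proof}
In $\Test(\E)$ under $s(G)$, each member of $K$ gains at least $\nu_{G'}(\E)-\nu_G(\E)-2\epsilon$ by imitating $s(G')$. Apply this to $\E$ and to its complement.
\end{proof}

The scenario \Race\ forces the protocol to settle on a ticket before any slow message arrives, even if players have wills. Call $G$ \emph{coverable} if some nonempty set of at most $k$ contestants touches all its edges.

\begin{lemma}\label{lem:early}
There is a time $L_0\ge2$ such that the following holds for all $L>L_0$ and all coverable $G$. The judge can compute a ticket $\hat z$ from its view at time $L_0$ such that, for all $\E$,
\[
\nu_G(\E)\le \Pr[\hat z\text{ is genuine and its set of contestants is in }\E]+17\epsilon .
\]
The probability refers to honest play under $s(G)$, conditional on \Race.
\end{lemma}

\begin{proof}
Let $F$ be a set of contestants that covers $G$. Consider the \emph{cut run}, in which everyone is honest but slow links never deliver. Under $s(\emptyset)$, the coalition $F$ can produce the cut run by neither using nor reading those links. Take any $\vec x_F$ in which all members were told \Race. Given $\vec x_F$, the scenario is \Race\ with probability at least $1/2$, and honest play gives each member at most $\epsilon$. So the deviation gives them at most $2\epsilon$. Averaging over $\vec x_F$, we see that in the cut run, conditional on \Race, the judge's first claim is false with probability at most $4\epsilon$.

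This claim is a measurable function of the judge's infinite view and takes finitely many values. So for all large $L_0$, it equals some function $(\hat z,\hat\beta)$ of the judge's view at time $L_0$, except with probability $\epsilon$. There are finitely many graphs, so one $L_0$ works for all of them.

If $L>L_0$, honest play under $s(G)$ agrees with the cut run up to time $L_0$. So under $s(G)$, the claim $(\hat z,\hat\beta)$ is false with probability at most $5\epsilon$. The judge's actual first claim $(z,\beta)$ is false with probability at most $\epsilon$. Let $a=\Pr[\hat z\ne z]$. Suppose that the judge follows the protocol, except that it makes the second claim $(\hat z,\hat\beta)$ if $\hat z\neq z$, and no second claim otherwise. It then gets at least $(1-a)/2+a-6\epsilon$, whereas honest play gives at most $1/2+\epsilon$. By resilience, $a\le16\epsilon$. Finally, $z$ is genuine and has its set in $\E$ with probability at least $\nu_G(\E)-\epsilon$.
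\end{proof}

We fix $L=L_0+1$. The scenario $\Steal(j)$ keeps poorly connected contestants off the ticket. We need a bound that is exponentially small in the number of such contestants. We get it from the standard argument for parallel repetition of interactive proofs (see \cite[Appendix C]{Gol99}).

\begin{lemma}\label{lem:secret}
In the setting of Lemma~\ref{lem:early}, let $J$ be a set of contestants each of which has at most $k$ fast links. The probability that $\hat z$ contains the true secret of every $j\in J$ is at most $(0.003)^{|J|}$. For a single contestant with no fast links, the probability is at most $1/B$.
\end{lemma}

\begin{proof}
If $j$ has no fast links, the other players' views at time $L_0$ are independent of $b_j$. This gives the last claim.

Define an \emph{interrogation} of $j$ as follows. Contestant $j$ is told \Race\ and a uniform secret, and follows the protocol. In each round $\tau=0,\ldots,L_0$, first $j$ reveals the messages that it sends on fast links at time $\tau$. Then the interrogator chooses the messages that $j$ will read on fast links at time $\tau+2$. At the end the interrogator guesses $b_j$.

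No interrogator succeeds with probability more than $1/B+2\epsilon\le0.003$. This is clear if $j$ has no fast links. Otherwise, let $K$ be the set of its fast neighbors. Consider $\Steal(j)$ under the schedule obtained from $s(G)$ by giving the fast links latency $1$. The coalition $K$ reads $j$'s messages of time $\tau$ at time $\tau+1$, and its replies arrive at time $\tau+2$. So it can act as any interrogator, and all its members can play the resulting guess. Honest play gives each of them at most $1/B+\epsilon$, so the bound follows from resilience.

For a partial transcript of an interrogation of $j$, let $V_j$ be the supremum, over all ways of continuing, of the conditional probability of success. When $j$ reveals messages, $V_j$ is unchanged in expectation. When the interrogator chooses messages, $V_j$ cannot increase.

Honest play in \Race\ up to time $L_0$ is a simultaneous interrogation of all of $J$. The interrogator simulates the players outside $J$ and relays the messages within $J$. Given its randomness and all the transcripts so far, the secrets and tapes of different members of $J$ are independent, and each is conditioned only on its own transcript. Hence $\prod_{j\in J}V_j$ is a supermartingale. Its initial value is at most $(0.003)^{|J|}$, and its final value bounds the conditional probability that all the guesses are right.
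\end{proof}

Split the contestants into $R=\{1,\ldots,2m\}$ and the set $D$ of the remaining $k-m$. In all graphs below, every link touching $D$ is slow.

\begin{lemma}\label{lem:linear}
If $m=1$, then $\epsilon\ge k/(8n)$.
\end{lemma}

\begin{proof}
Let $G$ consist of the links touching $D$. By Lemmas~\ref{lem:early} and~\ref{lem:secret}, $\nu_G(C\subseteq D)\le k/B+17\epsilon\le0.018$. So $\nu_G(C=\{j\})\ge0.49$ for some $j\in\{1,2\}$. Obtain $G'$ by adding all links between $j$ and the witnesses. Then $D\cup\{j\}$ covers $G'$, and $j$ has one fast link. So $\nu_{G'}(C=\{j\})\le 0.003+17\epsilon\le0.02$. We can pass from $G$ to $G'$ in at most $\lceil n/k\rceil\le 1.25n/k$ applications of Lemma~\ref{lem:stable}. Thus $0.47\le3.75\,\epsilon n/k$.
\end{proof}

Lemma~\ref{lem:linear} finds one influential set of witnesses. To gain the logarithmic factor, we build a single schedule in which many sets of witnesses must be influential at once.

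\begin{lemma}\label{lem:log}
Let $n\ge5k$ and $q=\lceil4n/k\rceil$, and let $r\ge1$ be an integer with $q^{9r}\le k$. If $m=2q^{8r}$, then $\epsilon\ge0.15\min\{1,r/q\}$.
\end{lemma}

\begin{proof}
Put $Q=q^r\ge20$, $N=rq\le Q$, and $g=Q^5$. Then $2m\le k/5$ and $r\le k/4$, so $m$ is a legal parameter. Partition the witnesses into $N$ nonempty \emph{cells} of size at most $\lceil n/N\rceil$. Any $r$ cells contain at most $n/q+r\le k/2$ witnesses.

For each set $Y$ of $r$ cells, choose a \emph{chain} of sets of cells that starts at $\emptyset$, adds one cell at a time, and ends at the complement of $Y$. Call its last set a \emph{top}. There are $\binom Nr\le(eq)^r\le Q^2$ chains. So the family $\W$ of all sets that occur in them has size at most $Q^3$.

Choose disjoint \emph{groups} $R_W\subseteq R$ of size $g$, one for each $W\in\W$, uniformly at random. Together they contain at most $Q^8=m/2$ contestants. Let $G$ consist of the links touching $D$ and, for each $W$, the links between $R_W$ and the witnesses in the cells of $W$. It is covered by $D$ together with the groups, so it is coverable. For a set $C$ of contestants, let
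\[
\phi_C(W)=|C\cap R_W|/g .
\]
A cell $c$ is \emph{pivotal for $C$} if there is a set $W$ such that both $W$ and $W\cup\{c\}$ are in $\W$ and
\begin{equation}\label{eq:pivotal}
\phi_C(W)-\phi_C(W\cup\{c\})\ge \frac1{8N}.
\end{equation}

\emph{Under $\nu_G$, many cells are pivotal.}
Draw the groups, and then draw $C$ from $\nu_G$. If $W$ is a top, each member of $R_W$ has at most $2m+k/2\le k$ fast links. Let $u=\lceil g/8\rceil$. By Lemma~\ref{lem:secret}, $\hat z$ contains the true secrets of at least $u$ members of $R_W$ with probability at most
\[
\binom gu(0.003)^u\le(8e\cdot0.003)^u\le2^{-g/8}.
\]
We apply Lemma~\ref{lem:early} once, to the event that $C$ meets $D$ or $\phi_C(W)\ge1/8$ for some top $W$. For every choice of groups, this event has probability at most
\[
k/B+Q^22^{-g/8}+17\epsilon<0.02 .
\]

The graph $G$ does not depend on $R_\emptyset$. So given $C$ and the other groups, $R_\emptyset$ is a uniform $g$-element subset of the rest of $R$. If $C$ misses $D$, it occupies at least a third of that rest, because $|C|=m$, $|R|=2m$, and the other groups have at most $m/2$ members. By Hoeffding's inequality, $\phi_C(\emptyset)<1/4$ then has probability at most $e^{-g/72}$.

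So with probability at least $0.9$, the value of $\phi_C$ falls by more than $1/8$ along every chain. Each chain then has a step that satisfies (\ref{eq:pivotal}). The chain for $Y$ adds only cells outside $Y$. Hence no set of $r$ cells contains all the pivotal cells, and there are more than $r$ of them.

Now choose a uniform set $X$ of $r$ cells, independently of everything so far. Let $\E$ be the family of those $C$ for which some cell of $X$ is pivotal. It depends on $X$ and on the groups. Averaging over both,
\begin{equation}\label{eq:many}
\mathbb{E}\,\nu_G(\E)\ \ge\ 0.9\left(1-(1-r/N)^r\right)\ \ge\ 0.9\,(1-e^{-r/q})\ \ge\ 0.5\min\{1,r/q\}.
\end{equation}

\emph{The witnesses in $X$ can stop their cells from being pivotal.}
Let $K$ be the set of witnesses in the cells of $X$. Obtain $G'$ from $G$ by adding all links between $K$ and $R$. Fix $X$, a cell $c\in X$, and a set $W\not\ni c$ such that $W$ and $W\cup\{c\}$ are in $\W$. In $G'$, the members of $R_W$ and of $R_{W\cup\{c\}}$ have the same slow neighbors. So $G'$ does not depend on how the union of these two groups is divided between them.

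Draw $C$ from $\nu_{G'}$. Given $C$, this union, and the other groups, the division is still uniform. Inequality (\ref{eq:pivotal}) says that $|C\cap R_W|$ exceeds its conditional mean by at least $g/(16N)$. By Hoeffding's inequality, this has probability at most $e^{-g/(128N^2)}\le e^{-Q^3/128}$. There are at most $Q^4$ pairs $(c,W)$. Since $Q\ge20$,
\begin{equation}\label{eq:few}
\mathbb{E}\,\nu_{G'}(\E)\ \le\ Q^4e^{-Q^3/128}\ \le\ 0.05/Q\ \le\ 0.05\min\{1,r/q\}.
\end{equation}

By (\ref{eq:many}) and (\ref{eq:few}), some choice of the groups and of $X$ has $\nu_G(\E)-\nu_{G'}(\E)\ge0.45\min\{1,r/q\}$. Since $|K|\le k$, Lemma~\ref{lem:stable} gives the result.
\end{proof}

We can now choose $m$ and finish the proof of Theorem~\ref{thm:lower}. If $n<5k$, take $m=1$, and Lemma~\ref{lem:linear} gives $\epsilon>1/40$. Otherwise let $q=\lceil4n/k\rceil$ and $r=\lfloor\log k/(9\log q)\rfloor$. Use Lemma~\ref{lem:linear} if $r=0$ and Lemma~\ref{lem:log} if $r\ge1$. With $r'=\max\{1,r\}$, both cases give $\epsilon\ge0.15\min\{1,r'/q\}$. Since $q\le4.2n/k\le(n/k)^2$,
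\[
\log n\le\log q+\log k\le(9r+10)\log q\le38\,r'\log(n/k).
\]
Hence $r'/q\ge\rho(n,k)/160$, and $\epsilon\ge\rho(n,k)/1100$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\rho=\rho(n,k)$. If $42\rho\ge1$, any protocol will do. So assume that $42\rho<1$, which implies $n>16k$. Let
\[
r=\left\lceil\frac{2\log n}{\log(n/(4k))}\right\rceil,\qquad \mu=\frac{(r+1)k}{n}.
\]
Since $\log(n/(4k))\ge\frac12\log(n/k)$, we have
\begin{equation}\label{eq:params}
\mu\le6\rho<1/2\qquad\text{and}\qquad n(4k/n)^r\le1/n .
\end{equation}
A \emph{panel} is a tuple $P=(w,i_1,\ldots,i_r)$ of players, not necessarily distinct. We call $w$ its \emph{chair}.

A static schedule of $\Gamma_d$ matters only through each player's latency to the mediator, its \emph{uplink}, and from the mediator, its \emph{downlink}. List the possibilities as $(a^\lambda_j,d^\lambda_j)_{j\le n}$ for $\lambda=0,1,2,\ldots$, so that each occurs for some $\lambda\ge1$. Let $M_\lambda$ be the largest latency in the $\lambda$th entry. The index $\lambda$ is there only so that every static outcome of the mediator game can be reproduced. We encode types in a prime field with more than $n$ elements.

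{\bf The protocol:}
The following steps run concurrently.
\begin{enumerate}
\item In its first turn, each player $j$ shares its type by Shamir's scheme \cite{Sha79}. That is, it picks a random polynomial of degree at most $k$ with constant term $x_j$, and sends each player $i$ the value at $i$, called a \emph{share}.

\item When player $i$ first reads a share from $j$, it keeps the share and sends ``seen $j$'' to everyone.

\item Player $w$ does the following for each panel $(w,i_1,\ldots,i_r)$, counting its own turns. Let $\lambda$ be the turn in which it reads the share from $i_1$. Let $T_j$ be the first turn by which it has read ``seen $j$'' from all of $i_1,\ldots,i_r$. Let $T$ be the first turn by which $\lambda$ and at least $n-k$ of the $T_j$ are defined, and put $\theta=h(M_\lambda+T)$. Player $w$ waits until turn $T+\theta+2\lambda$, and lets $S$ be the set of those $j$ for which $T_j$ is then defined. It reliably broadcasts the panel's \emph{log}, $(\lambda,\theta,S,(T_j)_{j\in S})$. Ill-formed logs are ignored.

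\item Once a player has received the logs of at least $(n-k)^{r+1}$ panels, it supplies the set of these panels to a secure computation of the function \textsf{select}. Call a panel \emph{confirmed} if it occurs in at least $k+1$ inputs from the core set. The function draws a uniformly random panel $P$. It outputs $P$ to everyone if $P$ is confirmed, and the first confirmed panel otherwise.

\item Once a player has received the log of the selected panel, it supplies all the shares that it then holds to a secure computation of the function \textsf{play}, defined from that log as follows.

For each $j\in S$, the function takes the first polynomial of degree at most $k$ that agrees with at least $2k+1$ of the supplied shares of $j$. Let $\hat x_j$ be its constant term. If there is no such polynomial, or its constant term is not a type, $\hat x_j$ is a fixed type. The function then runs the mediator game up to time $\theta$ with downlinks $d_j^\lambda$. Players outside $S$ are silent, and each $j\in S$ follows $\sigma_j$ with type $\hat x_j$ and uplink
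\begin{equation}\label{eq:uplink}
a_j^\lambda+\max\{0,\,T_j-2\lambda\}.
\end{equation}
We call this the \emph{virtual run}. To each $j\in S$, the function outputs the action that its virtual copy ends up with if the mediator sends nothing after time $\theta$. To each $j\notin S$, it outputs the mediator's messages to $j$ and their arrival times.

\item A player in $S$ plays the action it receives. A player $j\notin S$ plays the action that $\sigma_j$ yields on its true type and the timed messages it receives.
\end{enumerate}

By Theorem~\ref{thm:bcg}, we can replace both secure computations by their ideal processes at a total cost of $1/n$ in distance. We do so from now on. Fix an oblivious schedule $s$, a set $K$ with $|K|\le k$, and a deviation by $K$.

\begin{lemma}\label{lem:live}
All honest players act with probability $1$. Conditional on everything that happens before \textsf{select} draws $P$, the probability that $P$ is not confirmed is at most $2\mu$.
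\end{lemma}

\begin{proof}
Every panel disjoint from $K$ completes its log, so every honest player supplies an input to \textsf{select}. Each honest input omits at most a fraction $1-(1-k/n)^{r+1}\le\mu$ of the panels. The core set contains at least $n-2k\ge2k+1$ honest players, and an unconfirmed panel is omitted by more than half of them. So at most a fraction $2\mu<1$ of the panels are unconfirmed. The log of a confirmed panel has reached an honest player, and hence eventually reaches them all. They therefore all supply inputs to the same function \textsf{play} and receive outputs.
\end{proof}

{\bf The scheduler of the mediator game:}
If everyone is honest, the times at which the messages of steps 1 and 2 are read are determined by $s$ alone. Let $\lambda^0$ and $T_j^0$ be the resulting values of $\lambda$ and $T_j$ for a panel $P$. Let $s_P$ be the static schedule of $\Gamma_d$ whose downlinks are $d_j^{\lambda^0}$ and whose uplinks are given by (\ref{eq:uplink}) with these values. Our scheduler $\sigma_e'$ draws a uniformly random panel $P$ and uses $s_P$. It depends on neither $K$ nor the deviation.

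Suppose that $P$ is disjoint from $K$. The schedule is oblivious, arrival times are nondecreasing, and nobody can send a share before its first turn. So under the deviation,
\begin{equation}\label{eq:monotone}
\lambda=\lambda^0,\qquad T_j=T_j^0\ \text{ for }j\notin K,\qquad T_j\ge T_j^0\ \text{ for }j\in K,
\end{equation}
where $T_j=\infty$ if it is never defined. In other words, a member of $K$ can make only itself late.

Let $E_j$ consist of the $4k$ players that read $j$'s share earliest when everyone is honest, with ties broken by index. Call a panel \emph{hasty} if $\{i_1,\ldots,i_r\}\subseteq E_j$ for some $j$. Call a run \emph{good} if the panel $P$ drawn by \textsf{select} is disjoint from $K$, confirmed, and not hasty. By Lemma~\ref{lem:live} and (\ref{eq:params}),
\begin{equation}\label{eq:good}
\Pr[\text{the run is not good}]\le\mu+2\mu+n(4k/n)^r\le3\mu+1/n .
\end{equation}

\begin{lemma}\label{lem:available}
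In a good run, $\hat x_j=x_j$ for every $j\in S\setminus K$.
\end{lemma}

\begin{proof}
Some panel member $i_a$ lies outside $E_j$, and it read $j$'s share before the log was complete. Since $j$ is honest, every honest player in $E_j$ read its share from $j$ no later than $i_a$ did. So all honest players in $E_j\cup\{i_a\}$ hold their shares when they reach step 5. This set has $4k+1$ members, of whom at most $k$ are in $K$ and at most $k$ are outside the core set. Thus $j$'s polynomial agrees with at least $2k+1$ supplied shares. Any polynomial of degree at most $k$ with this property agrees with $k+1$ honest shares, and so equals $j$'s polynomial.
\end{proof}

{\bf The deviation in the mediator game:}
Under $\sigma_e'$, the coalition is told the schedule, and samples $P$ conditional on it. At time $0$ it privately simulates the cheap-talk game under $s$, up to the point where \textsf{play} is about to be evaluated. It uses its own types and deviation, gives the other players fixed dummy types, and lets $P$ be the panel drawn by \textsf{select}.

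The coalition sees at most $k$ shares of each honest type, and these are uniform. The other messages that honest players send, and the times at which they supply inputs, do not depend on the values of shares. So the simulation gives the correct joint distribution of $P$, the coalition's view, the selected log, whether the run is good, and the values $\hat x_j$ for $j\in K\cap S$. This distribution does not depend on the honest types.

If the simulated run is not good, the coalition plays arbitrarily. Otherwise, each $j\in K\setminus S$ stays silent. Each $j\in K\cap S$ communicates according to $\sigma_j$ with type $\hat x_j$, but holds every outgoing message for
\[
\max\{0,T_j-2\lambda\}-\max\{0,T_j^0-2\lambda\}
\]
steps. This number is nonnegative by (\ref{eq:monotone}).

We claim that the mediator game now proceeds exactly as the virtual run does.
\begin{itemize}
\item Honest players in $S$ have the same types in both, by Lemma~\ref{lem:available}, and the same latencies, by (\ref{eq:monotone}).
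\item Members of $K$ match their virtual copies by construction.
\item An honest player $j\notin S$ has $T_j^0>\theta+2\lambda$. So its uplink in $s_P$ exceeds $\theta$, and the mediator hears nothing from it by time $\theta$.
\end{itemize}
In the virtual run, at least $n-k$ players follow $\vec\sigma$ with latencies at most $M_\lambda+T$. By tolerance, the mediator halts by time $\theta$, and it therefore does so in the mediator game too. This proves the claim.

It follows that the coalition can compute outputs for its members that, jointly with the honest players' actions, are distributed as those of \textsf{play}. It feeds these outputs to the simulated deviation, completes the simulation, and plays the resulting actions. It can do so because nothing that honest players send afterwards depends on their types or outputs.

By (\ref{eq:good}), and counting the cost of passing to ideal processes, the two outcomes are within
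\[
\delta=3\mu+2/n\le20\rho .
\]
If the cheap-talk scheduler is a distribution on schedules, we let $\sigma_e'$ draw $s$ from it and then draw $P$. The coalition samples $(s,P)$ conditional on the schedule it is told, and the same bound holds. Thus $\sct$ $(\delta,k)$-emulates $\smed$ with a fixed scheduler. Lemma~\ref{lem:emulation} gives (b) and the weak implementation in (a).

It remains to reproduce every static outcome of $\smed$. Given $\lambda\ge1$, let $s$ be the static schedule of $\Gamma_{\CT}$ in which every link has latency $\lambda$. For each panel with $i_1\ne w$, we have $\lambda^0=\lambda$ and $T_j^0\le2\lambda$ for all $j$. So $s_P$ is the $\lambda$th schedule on our list with probability at least $1-1/n$. The outcome of $\sct$ under $s$ is therefore within $\delta+1/n\le21\rho$ of the outcome of $\smed$ under that schedule. Taking mixtures covers all static schedulers, which completes the proof of (a). \qed

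\end{document}
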